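# Trading Off Pareto Efficiency for Condorcet Consistency under Privacy: Losers Can Cost More Than Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Pareto efficiency an $\epsilon$-differentially private voting rule can keep when it must also favor Condorcet winners or disfavor Condorcet losers, in the framework of Li, Liu, Xia, Cao, and Wang. Fix $m\ge3$ alternatives, $\epsilon>0$, and levels $\alpha,\eta\in[1,e^\epsilon)$, and let the number $n$ of voters grow. Under the $\alpha$-Condorcet criterion, the best level of Pareto efficiency is $\Theta(e^{n\epsilon/(2m-2)})$. Under the $\eta$-Condorcet loser criterion and for odd $n$, it is
$$\Theta\Big(\min\big\{e^{n\epsilon/(2m-2)},\ (e^{\epsilon}/\eta)^{n/(2m-4)}\big\}\Big).$$
For even $n$, the same formula holds with $\sqrt\eta$ in place of $\eta$. In both problems the previous bounds were $1$ and $O(e^{n\epsilon/(m-2)})$. We also show that if the two criteria are imposed together, even at level $1$, the level of Pareto efficiency is bounded independently of $n$.

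## 1 Introduction

Three classical requirements on a voting rule are that it elects a Condorcet winner when there is one, never elects a Condorcet loser, and never elects a Pareto dominated alternative. They are easy to meet together. Black's rule [1], for example, meets all three.

*Differential privacy* (DP) [4] is compatible with none of them. Li et al. [8, 9] therefore replaced each requirement by a ratio of winning probabilities. The Condorcet winner should be at least $\alpha$ times as likely as any other alternative. Any other alternative should be at least $\eta$ times as likely as the Condorcet loser. An alternative should be at least $\beta$ times as likely as one that it Pareto dominates.

These parameters have different scales. With an odd number $n$ of voters, $\epsilon$-DP forces $\alpha,\eta\le e^\epsilon$, whereas $\beta$ can be exponential in $n$. For neutral rules on $m$ alternatives, Li et al. [9, Theorems 2 and 3] proved the 3-way tradeoffs
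$$\alpha\beta^{m-2}\le e^{n\epsilon}\qquad\text{and}\qquad \eta\beta^{m-2}\le e^{n\epsilon}.$$
Their rules with $\alpha\ge1$ or $\eta\ge1$ guarantee only $\beta=1$. Their rule with exponential $\beta$ guarantees only exponentially small $\alpha$ and $\eta$. They left tighter bounds for future work, and we address the following question.

<p align="center"><em>How much Pareto efficiency does each Condorcet criterion leave to a private rule?</em></p>

### 1.1 Our contributions

For fixed $m\ge3$, $\epsilon>0$, and $\alpha,\eta\in[1,e^\epsilon)$, we answer the question up to factors independent of $n$. Table 1 lists the results. Our upper bounds do not assume neutrality, and our rules are anonymous and neutral.

**Table 1.** The best $\beta$ under $\epsilon$-DP for $m\ge 3$. Here $\sigma=1$ for odd $n$ and $\sigma=2$ for even $n$. Hidden constants depend on $m,\epsilon,\alpha,\eta$. In every row, the upper bound from [9] is $O(e^{n\epsilon/(m-2)})$.

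| Additional requirement | Best $\beta$ | Reference |
|---|---|---|
| Loser criterion, $1\le\eta<e^\epsilon$ | $\Theta\big(\min\{e^{\frac{n\epsilon}{2m-2}},(e^\epsilon\eta^{-1/\sigma})^{\frac{n}{2m-4}}\}\big)$ | Theorem 1 |
| Condorcet criterion, $1\le\alpha<e^\epsilon$ | $\Theta\big(e^{\frac{n\epsilon}{2m-2}}\big)$ | Theorem 2 |
| Both, with $\alpha,\eta\ge1$ and $\alpha\eta\le e^\epsilon$ | $\Theta(1)$ | Theorem 3 |
| Either one at level $e^\epsilon$, $n$ odd | exactly $1$ | Theorem 4 |

Our main result is Theorem 1. The earlier bounds treat winners and losers alike, and in them $\eta$ affects $\beta$ only by a constant factor. In fact $\eta$ affects the exponential rate. For odd $n$, the rate is constant up to the threshold $\eta=e^{\epsilon/(m-1)}$, and then it falls linearly in $\ln\eta$ to zero. The rate for winners is the same for all $\alpha\in[1,e^\epsilon)$. For example, let $m=5$, let $n$ be odd, and take the level $e^{0.7\epsilon}$. Then the best $\beta$ is $\Theta(e^{n\epsilon/8})$ for winners and $\Theta(e^{n\epsilon/20})$ for losers.

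The upper bound uses a path of profiles along which two alternatives take turns as the Condorcet loser, so that the factor $\eta$ is paid linearly many times. The lower bound shows that no other way of chaining the axioms gives a stronger exponential bound. Its main step is a combinatorial statement about arbitrary profiles (Lemma 3). We also need a way to normalize weights without losing a constant fraction of the privacy budget (Mechanism 1).

### 1.2 Related work and discussions

The closest work is [9], whose definitions we use and whose results we cite by their arXiv numbering. The approximate Condorcet criterion comes from [8]. Similar tradeoffs for approval-based committees are studied in [7]. Hillebrand et al. [6] study the margin of victory that a private rule needs in order to report the correct winner. That question concerns decisive elections, while the ratio axioms also constrain nearly tied ones.

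Propagating privacy constraints along paths of datasets is the basis of the graph approach to DP [3] and of rainbow DP [5, 13]. Those works optimize a mechanism subject to prescribed values on boundary datasets. Here no values are prescribed, and the important path runs along a boundary.

Our constructions use several known ideas. Mechanism 1 modifies the exponential mechanism [10]. The penalty in Section 3.2 is the standard path solution of a system of difference constraints [2]. Our blocked alternatives are modeled on Moulin's proportional veto core [11]. His theorem already gives an unblocked alternative, but Lemma 3 needs one that avoids a second obstruction as well. The penalty in Section 4 combines the Borda score with Tideman's sum of defeats [12], in the spirit of Black's rule.

## 2 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives and $N$ a set of $n\ge2$ voters. A *profile* $P$ assigns a linear order on $A$ to each voter. A *voting rule* assigns to each profile a probability distribution $p_P$ on $A$. It is *anonymous* if it treats voters symmetrically, and *neutral* if it treats alternatives symmetrically.

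In a given profile, $N[x\succ y]$ is the set of voters who prefer $x$ to $y$, and $w_P[x,y]=|N[x\succ y]|-|N[y\succ x]|$ is the *majority margin*. The *Condorcet winner* $\mathrm{CW}(P)$ has a positive margin over every other alternative. The *Condorcet loser* $\mathrm{CL}(P)$ has a negative margin over every other alternative. We say that $x$ *Pareto dominates* $y$ if $N[x\succ y]=N$. The Borda score is $\mathsf{Borda}_P(x)=\sum_{y\ne x}|N[x\succ y]|$.

We put $\sigma=1$ for odd $n$ and $\sigma=2$ for even $n$. Margins have the parity of $n$, so turning a positive margin into a negative one takes at least $\sigma$ changes of votes.

**Differential privacy.** Two profiles are *neighbors* if they differ in one vote. A rule satisfies *$\epsilon$-DP*, where $\epsilon>0$, if $p_P(a)\le e^\epsilon p_{P'}(a)$ for all neighbors $P,P'$ and all $a\in A$. Changing $j$ votes then changes each probability by a factor of at most $e^{j\epsilon}$.

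**Axioms of voting [8, 9].** The following conditions are required in every profile to which they apply.

- *$\beta$-Pareto efficiency:* $p_P(x)\ge\beta\, p_P(y)$ whenever $x$ Pareto dominates $y$.
- *$\alpha$-Condorcet criterion:* $p_P(\mathrm{CW}(P))\ge\alpha\, p_P(a)$ for all $a\neq\mathrm{CW}(P)$.
- *$\eta$-Condorcet loser criterion:* $p_P(a)\ge\eta\, p_P(\mathrm{CL}(P))$ for all $a\neq\mathrm{CL}(P)$.

Let $\beta_{\rm W}(\alpha)$ be the supremum of the levels $\beta$ attained by $\epsilon$-DP rules that satisfy the $\alpha$-Condorcet criterion. Define $\beta_{\rm L}(\eta)$ in the same way for the $\eta$-Condorcet loser criterion. Asymptotic notation refers to $n\to\infty$ with $m,\epsilon,\alpha,\eta$ fixed.

## 3 Condorcet Loser Criterion against Pareto Efficiency

This section proves the main result. The full proofs of its three lemmas are in Appendix A. We write
$$\epsilon'=\epsilon-\frac{\ln\eta}{\sigma},\qquad \lambda=\min\Big\{\frac{\epsilon}{m-1},\frac{\epsilon'}{m-2}\Big\}.$$

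**Theorem 1.** *For $m\ge3$ and $1\le\eta<e^\epsilon$, we have $\beta_{\rm L}(\eta)=\Theta(e^{\lambda n/2})$.*

The theorem follows from Propositions 1 and 2, which give explicit constants.

### 3.1 Upper bound

**Proposition 1 (Loser Criterion, Upper Bound).** *Let $1\le\eta\le e^\epsilon$. If a rule satisfies $\epsilon$-DP, the $\eta$-Condorcet loser criterion, and $\beta$-Pareto efficiency, then*
$$\beta^{m-1}\le m e^{4\epsilon}e^{n\epsilon/2}\qquad\text{and}\qquad \beta^{m-2}\le me^{5\epsilon}e^{n\epsilon'/2}.$$

*Proof.* Let $k=\lfloor n/2\rfloor$. Call a profile *balanced* if it consists of $k$ pairs of mutually reversed votes, with one extra vote when $n$ is odd.

In a balanced profile $P$, choose $z$ with $p_P(z)\ge1/m$. Replacing one pair by two votes that rank $z$ last makes $z$ the Condorcet loser. Hence every alternative has probability at least $e^{-2\epsilon}/m$ in the new profile. Changing the two votes back gives
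$$p_P(a)\ge e^{-4\epsilon}/m\qquad\text{for all }a\in A\text{ and all balanced }P.\tag{1}$$

A unanimous profile is $k$ changes away from a balanced one, and its last alternative has probability at most $\beta^{-(m-1)}$. Together with (1), this proves the first inequality.

For the second, write $A=\{a_1,\dots,a_{m-2},x,y\}$ and consider the votes
$$v_+:\ a_1\succ\dots\succ a_{m-2}\succ x\succ y,\qquad v_-:\ a_1\succ\dots\succ a_{m-2}\succ y\succ x.$$
Let $s_1,\dots,s_k$ be the first $k$ terms of the sequence

- $+,-,+,-,\dots$ if $n$ is odd;
- $+,-,-,+,+,-,-,\dots$ if $n$ is even.

Let $P_0$ be the balanced profile whose $i$-th pair consists of $v_{s_i}$ and its reverse. The extra vote, if there is one, is $v_-$. Obtain $P_i$ from $P_{i-1}$ by replacing the reversed vote in the $i$-th pair by a second copy of $v_{s_i}$.

For $i\ge1$, every $a_j$ beats both $x$ and $y$ in $P_i$. The margins $w_{P_i}[x,y]$ for $i=1,2,\dots$ are $1,-1,1,\dots$ if $n$ is odd, and $2,0,-2,0,2,\dots$ if $n$ is even. So the Condorcet losers of $P_1,P_{1+\sigma},P_{1+2\sigma},\dots$ are $y,x,y,\dots$

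Let $\ell_i=\min_a p_{P_i}(a)$. DP gives $\ell_{i+1}\ge e^{-\epsilon}\ell_i$ at every step. If $P_i$ and $P_{i+\sigma}$ have different Condorcet losers and $z=\mathrm{CL}(P_{i+\sigma})$, then we have the stronger estimate
$$\ell_{i+\sigma}=p_{P_{i+\sigma}}(z)\ge e^{-\sigma\epsilon}p_{P_i}(z)\ge\eta\, e^{-\sigma\epsilon}\ell_i.\tag{2}$$
Along the path, (2) applies $\lfloor (k-1)/\sigma\rfloor\ge k/\sigma-1$ times. By (1),
$$\ell_k\ge\eta^{-1}e^{-k\epsilon'}\ell_0\ge e^{-5\epsilon}e^{-n\epsilon'/2}/m.$$
In $P_k$, all voters agree that $a_1\succ\dots\succ a_{m-2}\succ x$. Hence $\ell_k\le\beta^{-(m-2)}$, and the second inequality follows. ∎

### 3.2 Lower bound

We first reduce the design of a rule to the design of unnormalized weights $e^{-c_P(a)}$. The reduction serves both Condorcet criteria.

**Definition 1 (Penalty).** Let $b\in\mathbb R$ and $1\le\rho<e^\epsilon$. A *$(b,\rho)$-penalty* is a family of real numbers $c_P(a)\ge0$ with the following properties.

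- **(C1)** $|c_P(a)-c_{P'}(a)|\le\epsilon$ for neighbors $P,P'$.
- **(C2)** $c_P(y)\ge c_P(x)+b$ whenever $x$ Pareto dominates $y$.
- **(C3)** For a penalty of *loser type*, $c_P(\mathrm{CL}(P))\ge c_P(a)+\ln\rho$ for all $a\ne\mathrm{CL}(P)$. For a penalty of *winner type*, $c_P(a)\ge c_P(\mathrm{CW}(P))+\ln\rho$ for all $a\ne\mathrm{CW}(P)$.
- **(C4)** $\min_a c_P(a)\le\epsilon$ for every $P$.

Dividing the weights by their sum guarantees only $2\epsilon$-DP. Mechanism 1 instead starts from a much flatter distribution and uses the weights as caps on its small probabilities.

> **Mechanism 1: Capped Exponential Mechanism (CapEXP)**
>
> **Input:** Profile $P$, privacy level $\epsilon$, $(b,\rho)$-penalty $c$
> **Output:** Winning alternative
>
> 1. Set $\Delta=\epsilon-\ln\rho$, $\ \theta=\Delta/(4\epsilon)$, and $T=\theta^{-1}\ln\dfrac{me^{2\epsilon}}{1-e^{-\Delta/2}}$.
> 2. For loser type, set $r_P(a)=1$ if $a$ is the Condorcet loser, and $r_P(a)=\rho$ otherwise. For winner type, set $r_P(a)=\rho$ if $a$ is the Condorcet winner, and $r_P(a)=1$ otherwise.
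> 3. Compute the distribution $q_P(a)\propto r_P(a)e^{-\theta c_P(a)}$.
> 4. Find the least $\nu_P\ge1$ for which the numbers $p_P(a)=\min\{\nu_Pq_P(a),\,e^{T-c_P(a)}\}$ sum to $1$.
> 5. Return a sample from $p_P$.

**Lemma 1.** *Mechanism 1 is well defined. It satisfies $\epsilon$-DP, $(e^{b-T-\epsilon}/m)$-Pareto efficiency, and the criterion corresponding to the type of $c$ at level $\rho$.*

*Proof Sketch.* The rule $q$ satisfies $(\epsilon-\Delta/2)$-DP. The caps remove so little probability that $\nu_P\le e^{\Delta/2}$. Thus both terms of the minimum obey the privacy and Condorcet inequalities, and so does the minimum. ∎

Since $T$ does not depend on $n$, it remains to construct a penalty with $b=\lambda n/2-O(1)$. Let $1\le\eta<e^\epsilon$, and put
$$b=\lambda(n-1)/2,\qquad h=\ln\eta.$$
Form a directed graph on the pairs $(P,a)$ with three kinds of arcs.

- A *vote arc* $(P,a)\to(P',a)$ has weight $-\epsilon$. It exists if $P,P'$ are neighbors.
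- A *Pareto arc* $(P,a)\to(P,a')$ has weight $b$. It exists if $a'$ Pareto dominates $a$ in $P$.
- A *loser arc* $(P,a)\to(P,a')$ has weight $h$. It exists if $a=\mathrm{CL}(P)$ and $a'\ne a$.

Let $c_P(a)$ be the supremum of the weights of all finite walks from $(P,a)$, including the empty walk. If these suprema are finite, then (C1)–(C3) follow by prefixing an arc to a walk. The difficulty is (C4). We reduce it to a statement about a single profile.

Fix a profile, and measure sets $V$ of voters by
$$\mu(V)=2(m-1)|V|/n.$$
A *chain* $C$ is a sequence of distinct alternatives. Its *supporters* $S(C)$ are the voters who rank its members in the listed order, with the first member highest. Its *opponents* are $O(C)=N\setminus S(C)$. Its *gain* is
$$g(C)=|C|-1-\mu(O(C)).$$
A chain with at most one member has no opponents.

**Definition 2 (Blocked and Trapped Alternatives).** An alternative $z$ is *blocked* if it is the last member of a chain with positive gain. It is *trapped* if there are a chain $K$ with $2\le|K|\le m-1$ and a real number $\delta<1$ such that, with $d=m-|K|$,

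- **(T1)** $g(K)\ge-\delta$;
- **(T2)** $\mu(S(K)\cap N[x\succ z])\ge d-\delta$ for all $x\ne z$;
- **(T3)** $\mu(N[x\succ z])>d+(m-2)\delta$ for all $x\ne z$.

Informally, a few changes of votes put a blocked alternative at the bottom of a chain of Pareto dominations. For a trapped alternative, a few changes first make it the Condorcet loser and then create such a chain.

**Lemma 2.** *All values $c_P(a)$ are finite. If $z$ is neither blocked nor trapped in $P$, then $c_P(z)\le h$.*

*Proof Sketch.* After a Pareto arc, more than half of the votes must change before a loser arc is available, and this costs more than can be gained. So we may assume that all loser arcs precede all Pareto arcs. If such a walk has weight above $h$, its Pareto arcs trace a chain that blocks or traps $z$. ∎

**Lemma 3.** *In every profile, some alternative is neither blocked nor trapped.*

*Proof Sketch.* Suppose that all unblocked alternatives are trapped. Intersecting a chain repeatedly with the traps of its members shows that every chain of positive gain has a blocked member before its last one. The same argument shows that blocked alternatives exist. We then find four chains that order some blocked alternatives cyclically and yet have a common supporter. ∎

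**Proposition 2 (Loser Criterion, Lower Bound).** *Let $1\le\eta<e^\epsilon$. With the penalty above and $\rho=\eta$, Mechanism 1 is anonymous and neutral. It satisfies $\epsilon$-DP, the $\eta$-Condorcet loser criterion, and $\beta$-Pareto efficiency with*
$$\beta=\frac{e^{-T-\epsilon}}{m}\,e^{\lambda(n-1)/2}.$$

*Proof.* Lemmas 2 and 3 give finiteness and (C4), since $h<\epsilon$. So $c$ is a $(b,\eta)$-penalty of loser type, and Lemma 1 applies. The construction is symmetric in the voters and in the alternatives. ∎

## 4 Condorcet Criterion against Pareto Efficiency

Reversing every vote on the path of Section 3.1 gives a path with alternating Condorcet winners. That path restricts how fast the *largest* probability can change. The largest probability always lies in $[1/m,1]$, so for $\alpha<e^\epsilon$ it need not change quickly, and the exponential rate turns out to be unaffected.

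**Theorem 2.** *For $m\ge3$ and $1\le\alpha<e^\epsilon$, we have $\beta_{\rm W}(\alpha)=\Theta(e^{n\epsilon/(2m-2)})$.*

The theorem follows from the next two propositions.

**Proposition 3 (Condorcet Criterion, Upper Bound).** *If a rule satisfies $\epsilon$-DP, the $1$-Condorcet criterion, and $\beta$-Pareto efficiency, then $\beta^{m-1}\le me^{\epsilon}e^{n\epsilon/2}$.*

*Proof.* The last alternative of a unanimous profile has probability at most $\beta^{-(m-1)}$. Moving it to the top of $\lfloor n/2\rfloor+1$ votes makes it the Condorcet winner, so it then has probability at least $1/m$. The claim follows from DP. ∎

**Proposition 4 (Condorcet Criterion, Lower Bound).** *Let $1\le\alpha<e^\epsilon$, and let $T$ be as in Mechanism 1 with $\rho=\alpha$. Some anonymous and neutral rule satisfies $\epsilon$-DP, the $\alpha$-Condorcet criterion, and $\beta$-Pareto efficiency with $\beta=e^{-T-2\epsilon}e^{n\epsilon/(2m-2)}/m$.*

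*Proof.* Define
$$D_P(a)=\sum_{x\ne a}\max\{w_P[x,a],0\},\qquad G_P(a)=\max_x\mathsf{Borda}_P(x)-\mathsf{Borda}_P(a).$$
Each changes by at most $2m-2$ between neighbors.

Suppose that $x$ Pareto dominates $y$. Then $G_P(y)\ge G_P(x)+n$. Also $D_P(y)\ge D_P(x)+n$, because $w_P[x,y]=n$ and $w_P[a,y]\ge w_P[a,x]$ for every other $a$. Therefore
$$c^0_P(a)=\frac{\epsilon}{2m-2}\min\{D_P(a),G_P(a)\}$$
satisfies (C1), and it satisfies (C2) with gap $n\epsilon/(2m-2)$. It vanishes at a Borda winner, and at the Condorcet winner if there is one.

Now let
$$c_P(a)=\max\big\{c_P^0(a),\ \ln\alpha\cdot\mathbf 1[a\text{ is not a Condorcet winner of }P]\big\}.$$
Both terms satisfy (C1), so $c$ does too. We have $c^0\le c\le c^0+\epsilon$, which gives (C4) and gives (C2) with $b=n\epsilon/(2m-2)-\epsilon$. Condition (C3) of winner type holds because $c_P(\mathrm{CW}(P))=0$. The construction is symmetric, and Lemma 1 completes the proof. ∎

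## 5 Tradeoffs That Do Not Improve with More Voters

By Theorems 1 and 2, each Condorcet criterion at a fixed level in $[1,e^\epsilon)$ allows exponential $\beta$. The two criteria together do not.

**Theorem 3.** *Let $m\ge3$ and $\alpha,\eta\ge1$. If a rule satisfies $\epsilon$-DP, the $\alpha$-Condorcet criterion, the $\eta$-Condorcet loser criterion, and $\beta$-Pareto efficiency, then*
$$\alpha\eta\beta^{m-2}\le e^{2\sigma\epsilon}.$$
*If $\alpha\eta\le e^\epsilon$, such a rule exists with $\beta=1$.*

*Proof.* We start from the profile $P$ used in [9, Theorem 2]:

- $\lfloor n/2\rfloor+1$ voters: $a_1\succ a_2\succ\dots\succ a_m$;
- the remaining voters: $a_2\succ\dots\succ a_m\succ a_1$.

Here $a_1$ is the Condorcet winner. Moving $\sigma$ voters from the first group to the second gives a profile $P'$ in which $a_1$ is the Condorcet loser. Thus
$$p_P(a_1)\ge\alpha\beta^{m-2}p_P(a_m),$$
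while
$$p_P(a_m)\ge e^{-\sigma\epsilon}p_{P'}(a_m)\ge\eta e^{-\sigma\epsilon}p_{P'}(a_1)\ge\eta e^{-2\sigma\epsilon}p_P(a_1).$$
Since $p_P(a_1)\ge1/m>0$, the inequality follows.

For existence, give weight $\alpha$ to a Condorcet winner, weight $1/\eta$ to a Condorcet loser, and weight $1$ to every other alternative. Then normalize. Both criteria hold. So does $1$-Pareto efficiency, since a dominating alternative has weight at least $1$ and a dominated one has weight at most $1$.

In any profile the weights are $(\alpha',1,\dots,1,1/\eta')$ with $\alpha'\in\{1,\alpha\}$ and $\eta'\in\{1,\eta\}$. The largest probability increases with $\alpha'$ and $\eta'$, and the smallest decreases. Hence all probabilities in all profiles lie in $[1/(\eta Z),\alpha/Z]$, where $Z=\alpha+m-2+1/\eta$. This gives $\epsilon$-DP when $\alpha\eta\le e^\epsilon$. ∎

For odd $n$, the largest possible level of either criterion is $e^\epsilon$ [8, 9]. At that level, the value $\beta=1$ attained by the randomized response rules of [9] is optimal.

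**Theorem 4.** *If $m\ge3$ and $n$ is odd, then $\beta_{\rm L}(e^\epsilon)=\beta_{\rm W}(e^\epsilon)=1$.*

*Proof.* Theorem 3 gives both lower bounds. For the upper bounds, we use the path $P_0,\dots,P_k$ from Proposition 1.

Let $\eta=e^\epsilon$. The Condorcet loser of $P_0$ is $x$. For $a\ne x$, moving $a$ to the bottom of the extra vote gives a neighbor $P'$ with Condorcet loser $a$. Hence
$$p_{P_0}(a)\le e^\epsilon p_{P'}(a)\le p_{P'}(x)\le e^\epsilon p_{P_0}(x).\tag{3}$$
It follows that $\ell_0\ge1/(1+(m-1)e^\epsilon)$. Inequality (2) applies at every step, so $\ell_k\ge\ell_0$. In $P_k$, each alternative other than the loser has probability at least $e^\epsilon\ell_k$. The probabilities sum to $1$, so these $m-1$ probabilities are equal. Since $a_1$ Pareto dominates whichever of $x,y$ is not the loser, $\beta\le1$.

Let $\alpha=e^\epsilon$, and reverse every vote in all these profiles. Losers become winners, and (3) holds with all inequalities reversed. So the first winner has probability at most $e^\epsilon/(e^\epsilon+m-1)$. For consecutive profiles $Q,Q'$ on the reversed path,
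$$p_{Q'}(\mathrm{CW}(Q'))\le e^\epsilon p_Q(\mathrm{CW}(Q'))\le p_Q(\mathrm{CW}(Q)),$$
so the same bound holds for the last winner. In the last profile, each other alternative has probability at most $1/(e^\epsilon+m-1)$, and hence exactly this value. Whichever of $x,y$ is not the winner Pareto dominates $a_1$, so $\beta\le1$. ∎

## 6 Conclusion and Future Work

For fixed $m\ge3$, $\epsilon$, and levels in $[1,e^\epsilon)$, we determined the tradeoffs between Pareto efficiency and each Condorcet criterion under DP, up to factors independent of $n$. The two rates agree when $\eta\le e^{\sigma\epsilon/(m-1)}$ and differ above this threshold.

Our constants are not optimized, and those in the lower bounds deteriorate as the level approaches $e^\epsilon$. We have not determined the tradeoffs for even $n$ at levels of at least $e^\epsilon$. Finally, the penalty for winners can be computed in polynomial time. We do not know whether the optimal rate for losers can be attained in time polynomial in both $m$ and $n$.

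## Appendix A. Missing Proofs in Section 3

### A.1 Proof of Lemma 1

Let $Z_P=\sum_a r_P(a)e^{-\theta c_P(a)}$. We have $0<\theta\le1/4$ and $1\le r_P(a)\le e^\epsilon$. With (C4), this gives $e^{-\epsilon}\le Z_P\le me^\epsilon$. Therefore
$$e^{-\epsilon-c_P(a)}/m\le q_P(a)\le e^{2\epsilon-\theta c_P(a)}.\tag{4}$$

**Existence of $\nu_P$.** The function $F(\nu)=\sum_a\min\{\nu q_P(a),e^{T-c_P(a)}\}$ is continuous, and $F(1)\le1$. By (4) and the choice of $T$, the alternatives with $c_P(a)>T$ have total $q_P$-probability at most $1-e^{-\Delta/2}$. The other alternatives have caps of at least $1$. Hence
$$F(e^{\Delta/2})\ge\sum_{a:\,c_P(a)\le T}\min\{e^{\Delta/2}q_P(a),1\}\ge1.$$
So $\nu_P$ exists and lies in $[1,e^{\Delta/2}]$.

**Privacy.** Let $P,P'$ be neighbors. We claim that
$$q_P(a)/q_{P'}(a)\le\rho e^{2\theta\epsilon}=e^{\epsilon-\Delta/2}.\tag{5}$$
If one of $r_P,r_{P'}$ is constant, then (C1) gives
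$$\frac{q_P(a)}{q_{P'}(a)}\le e^{2\theta\epsilon}\,\frac{r_P(a)}{r_{P'}(a)}\max_x\frac{r_{P'}(x)}{r_P(x)}\le\rho e^{2\theta\epsilon}.$$

Otherwise both profiles have a Condorcet winner (for winner type) or both have a Condorcet loser (for loser type). Sort the numbers $e^{-\theta c_P(x)}$ in decreasing order. By (C3), $Z_P$ is their linear combination with coefficients $(\rho,1,\dots,1)$ or $(\rho,\dots,\rho,1)$, respectively. The same coefficients apply to $P'$. By (C1), each sorted entry changes by a factor of at most $e^{\theta\epsilon}$, so $Z_{P'}\le e^{\theta\epsilon}Z_P$. Since $r_P(a)\le\rho\, r_{P'}(a)$, inequality (5) holds in this case too.

It follows that $\nu_Pq_P(a)\le e^\epsilon\nu_{P'}q_{P'}(a)$. By (C1), also $e^{T-c_P(a)}\le e^\epsilon e^{T-c_{P'}(a)}$. Taking minima proves $\epsilon$-DP.

**Axioms.** By (C3), the caps satisfy the relevant Condorcet inequalities with factor $\rho$. By (C3) and the choice of $r_P$, so does $\nu_Pq_P$. Hence so does their minimum.

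If $x$ Pareto dominates $y$, then $p_P(x)\ge e^{-\epsilon-c_P(x)}/m$ by (4) and $T>0$, while $p_P(y)\le e^{T-c_P(y)}$. By (C2), the ratio is at least $e^{b-T-\epsilon}/m$. ∎

### A.2 Proof of Lemma 2

Write $H=m-1$. The definitions of $\lambda$ and $b$ give
$$\epsilon\ge H\lambda,\qquad \epsilon'\ge(H-1)\lambda,\qquad 0<Hb\le(n-1)\epsilon/2.$$
Call a walk a *round* if no Pareto arc in it precedes a loser arc. Rounds have two properties.

**(R1)** Two successive loser arcs of a round leave from different alternatives. The margin between these alternatives changes sign, so at least $\sigma$ vote arcs lie between the two arcs. Since $h<\epsilon$, any part of a round that begins and ends with a loser arc has weight at most $h$.

**(R2)** Suppose that the part from the first to the last Pareto arc contains $k$ Pareto arcs and $\ell$ vote arcs. Consider the Borda score of the current alternative in the current profile. It lies in $[0,Hn]$, rises by at least $n$ along a Pareto arc, and falls by at most $H$ along a vote arc. Hence $k\le H+H\ell/n$, and this part has weight $kb-\epsilon\ell\le Hb-\ell\epsilon/2$.

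In particular, every round has weight at most $h+Hb$.

**Reduction to one round.** Cut a walk immediately after each Pareto arc whose next non-vote arc is a loser arc. The pieces are rounds. Each round after the first starts at an alternative that Pareto dominates another, and it turns this alternative into the Condorcet loser. That takes at least $(n+1)/2$ vote arcs before its first loser arc. So such a round has weight at most
$$h+Hb-(n+1)\epsilon/2\le h-\epsilon<0.$$
Thus $c_P(a)\le h+Hb$ for all $P$ and $a$. It remains to show that if a round from $(P,z)$ has weight greater than $h$, then $z$ is blocked or trapped in $P$.

Take such a round. By (R1), it has $k\ge1$ Pareto arcs. By (R2), $\ell<n$. Some voter therefore keeps her vote from the first Pareto arc to the last, and each Pareto arc moves upward in that vote. So the $k+1$ alternatives visited in this part are distinct. Listed in reverse order, they form a chain $K$, and $k\le H$.

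Let $s$ be the number of vote arcs in the whole round, and put $\bar s=2Hs/n$. Let $U$ be the set of voters whose votes never change in the round. In $P$ we have $U\subseteq S(K)$ and $\mu(N\setminus U)\le\bar s$. Therefore
$$g(K)\ge k-\bar s.\tag{6}$$

**Case 1: there is no loser arc.** Then $kb>\epsilon s$, so $\bar s<k$ and $g(K)>0$. The last member of $K$ is $z$, so $z$ is blocked.

**Case 2: there is a loser arc and $k=H$.** Now $K$ contains every alternative. In a profile where at least half of the voters support $K$, only its last member can be the Condorcet loser.

If there is exactly one loser arc, then again $kb>\epsilon s$. So $\bar s<H$, which gives $g(K)>0$ and $|U|>n/2$. The loser arc leaves from $z$, so $z$ is the last member of $K$ and is blocked.

Suppose that there are at least two loser arcs. The last two leave from different alternatives. Voters whose votes do not change after the earlier of these two arcs support $K$ at both arcs, so there are fewer than $n/2$ of them. Hence at least $(n+1)/2$ vote arcs follow the earlier arc. By (R1), the round has weight at most $2h+Hb-(n+1)\epsilon/2\le2h-\epsilon<h$, a contradiction.

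**Case 3: there is a loser arc and $k\le H-1$.** Let $t$ be the number of vote arcs before the first loser arc, and put $\bar t=2Ht/n$. By (R1), there are at most $1+(s-t)/\sigma$ loser arcs. The weight of the round is therefore at most
$$h+kb-\epsilon t-\epsilon'(s-t)\le h+\lambda\big(kn/2-t-(H-1)s\big).$$
As the weight exceeds $h$, we obtain $Hk>\bar t+(H-1)\bar s$. Put $d=m-|K|=H-k$ and $\delta=\bar s-k$. The last inequality becomes
$$(H-1)\delta<k-\bar t.\tag{7}$$
Since $k\le H-1$, we have $\delta<1$. Condition (T1) is (6).

Let $x\ne z$. At the first loser arc, the voters who prefer $x$ to $z$ have measure more than $H$. Keep only those who belong to $U$. This shows that, in $P$,
$$\mu(S(K)\cap N[x\succ z])\ge H-\bar s=d-\delta,$$
which is (T2). Alternatively, keep only those whose votes did not change before the first loser arc. With (7), this shows that, in $P$,
$$\mu(N[x\succ z])\ge H-\bar t>d+(H-1)\delta,$$
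which is (T3). So $z$ is trapped. ∎

### A.3 Proof of Lemma 3

Suppose that every unblocked alternative $z$ is trapped. For each such $z$, fix $K_z,\delta_z,d_z$ as in Definition 2.

Call a chain $C$ *popular* if a strict majority supports it, that is, if $\mu(O(C))<m-1$. Chains of positive gain are popular, and so are subsequences of popular chains. Each $K_z$ is popular, since $\mu(O(K_z))\le|K_z|-1+\delta_z<m-1$.

Two popular chains $C,K$ have a common supporter, so they list their common members in the same order. These members form a chain $C\cap K$, which every voter in $S(C)\cup S(K)$ supports. Hence
$$g(C\cap K)\ge g(C)+\mu(O(C)\cap S(K))-|C\setminus K|.\tag{8}$$

Let $z$ be an unblocked member of a chain $C$, and suppose that the last member of $C$ is $x\ne z$. Then $N[x\succ z]\subseteq O(C)$. So (T2) and (T3) give
$$\mu(O(C)\cap S(K_z))\ge d_z-\delta_z>0,\qquad \mu(O(C))>d_z+(m-2)\delta_z.\tag{9}$$

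**Claim.** *Let $C$ be a popular chain with $|C|\ge2$, all of whose members except possibly the last are unblocked. Then some unblocked $z$ satisfies*
$$g(C)<-(m-|C|)\max\{\delta_z,0\}.$$
*In particular, $g(C)<0$.*

*Proof of the claim.* Put $W_0=C$. While $|W_{i-1}|\ge2$, choose a non-last member $z_i$ of $W_{i-1}$ with the smallest $\delta_{z_i}$, and put $W_i=W_{i-1}\cap K_{z_i}$. Each step removes a member, since otherwise $O(W_{i-1})\cap S(K_{z_i})$ would be empty, contrary to (9). So the process stops after $J\le|C|-1$ steps, with $|W_J|\le1$.

A non-last member of $W_i$ is also a non-last member of $W_{i-1}$. Hence all the $z_i$ are unblocked, and $\delta_{z_1}\le\dots\le\delta_{z_J}$. Since $|W_{i-1}\setminus K_{z_i}|\le d_{z_i}$, inequalities (8) and (9) give
$$g(W_i)\ge g(W_{i-1})-\delta_{z_i}.$$

Let $z=z_J$. If $\delta_z<0$, then $g(C)<g(W_J)\le0$, as required.

Suppose that $\delta_z\ge0$. From $|W_J|\le1$ we get $|W_{J-1}|-1\le d_z$. The second part of (9) then gives $g(W_{J-1})<-(m-2)\delta_z$. Therefore
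$$g(C)\le g(W_{J-1})+(J-1)\delta_z<-(m-1-J)\delta_z\le-(m-|C|)\delta_z.$$
This proves the claim.

**Step 1: some alternative is blocked.** Otherwise every $z$ is trapped, and $-\delta_z\le g(K_z)\le0$, so $\delta_z\ge0$. Choose $z_0$ with the smallest $\delta_{z_0}$. The claim applies to $K_{z_0}$, which has at most $m-1$ members. It gives $g(K_{z_0})<-\delta_{z_0}$, contrary to (T1).

**Step 2: two chains cover $A$ and have many common supporters.** Let $C$ be a chain of maximum gain. By Step 1, $g(C)>0$.

The first member $z$ of $C$ is unblocked. Indeed, a chain $B$ of positive gain ending at $z$ would share a supporter with $C$. Joining the two at $z$ would then give a chain of gain at least $g(B)+g(C)>g(C)$.

Write $K=K_z$, $d=d_z$, and $\delta=\delta_z$. By (9), (8), and the maximality of $g(C)$,
$$d-1<d-\delta\le\mu(O(C)\cap S(K))\le|C\setminus K|\le d.\tag{10}$$
Thus $\delta\ge0$, and the integer $|C\setminus K|$ equals $d=|A\setminus K|$. So every alternative belongs to $C$ or to $K$.

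By (9) and (10), $\mu(O(C)\cap O(K))>(m-2)\delta\ge\delta$. We also have $\mu(O(C))<|C|-1$ and $\mu(O(K))\le|K|-1+\delta$. Inclusion–exclusion now gives
$$\mu(S(C)\cap S(K))>2(m-1)-(|C|-1)-(|K|-1)=(m-|C|)+(m-|K|).\tag{11}$$

**Step 3: some voter has a cyclic preference.** For each blocked $y$, let $B_y$ be a chain of maximum gain among those ending at $y$. Its gain is positive. By the claim, it has a blocked member $y^+\ne y$.

Let $W$ be any popular chain with a blocked member, and let $y$ be its first blocked member. Then
$$y^+\notin W\qquad\text{and}\qquad\mu(O(B_y)\cap S(W))\le m-|W|.\tag{12}$$
For the first statement, note that $B_y$ and $W$ order their common members alike. If $y^+$ belonged to $W$, it would be a blocked member preceding $y$. For the second, $B_y\cap W$ ends at $y$, so its gain is at most $g(B_y)$. By (8), $\mu(O(B_y)\cap S(W))\le|B_y\setminus W|\le m-|W|$.

The last member of $C$ is blocked. Let $y$ be the first blocked member of $C$. By (12), $y^+\notin C$, so $y^+\in K$. Let $x$ be the first blocked member of $K$. By (12), $x^+\notin K$, so $x^+\in C$.

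By (12), the voters in $S(C)\cap S(K)$ who oppose $B_y$ or $B_x$ have measure at most $(m-|C|)+(m-|K|)$. By (11), some voter therefore supports all four chains $K$, $B_y$, $C$, and $B_x$. Reading them in this order, her vote satisfies
$$x\succeq y^+\succ y\succeq x^+\succ x.$$
This is impossible for a linear order, and the lemma follows. ∎
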